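# Lagrange Multipliers under Constant Rank: Non-$C^1$ Constraints and a Minimal Rank Qualification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Do the constant rank constraint qualifications need continuous derivatives, and how far can they be weakened? For an objective and finitely many constraints on $\mathbb R^n$, all differentiable at the maximizer, we prove:

a) Lagrange multipliers exist under each of the constant rank and constant positive linear dependence qualifications (CRCQ, RCRCQ, CRSC, CPLD, RCPLD) when the constraints are merely differentiable, or merely Lipschitz, near the maximizer. The hypotheses on nearby gradients are needed only almost everywhere. All five cases follow from one implicit function theorem, in which a linking condition replaces full rank.

b) For $C^1$ constraints, CRSC is minimal among the qualifications that confine the nearby Jacobians of the explicit and implicit equalities to a closed, coordinate-free set.

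c) The constant positive generator condition, which is weaker than CRSC for $C^1$ constraints, does not guarantee multipliers once $C^1$ is dropped.

Earlier work is discussed in the last section.

## I Introduction

Lagrange's multiplier theorem is usually stated with two hypotheses: the constraints are $C^1$, and their Jacobian has full rank. Each has been weakened, but in separate lines of work.

The first line weakens smoothness. Halkin [12] and Hurwicz and Richter [13] showed that differentiability at the maximizer, together with continuity of the equality constraints, can replace $C^1$. Hurwicz and Richter also found the minimal constraint qualification expressible through the Jacobian at the maximizer. By their result, any further weakening must use more than that one matrix.

The second line uses the Jacobians at nearby points. It runs from Janin's constant rank condition [14], through the constant positive linear dependence condition of Qi and Wei [19], to the condition of constant rank of the subspace component (CRSC) [5], [16]. These qualifications allow redundant equations, and equations written as pairs of inequalities. Their proofs rely on continuity of the gradients, either to take limits or to discard redundant constraints.

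We join the two lines. The simplest case of our main theorem is this:

> If $h$ is differentiable near $\bar u$, and $\operatorname{rank}h'(u)\le\operatorname{rank}h'(\bar u)$ there, then Lagrange multipliers exist for every objective that is differentiable at $\bar u$ and is maximized at $\bar u$ subject to $h=0$.

The general theorem covers inequalities, positive linear dependence, and Lipschitz constraints. We then ask Hurwicz and Richter's question about minimality for conditions on nearby Jacobians. For $C^1$ constraints, and within the class of conditions defined in Section IV, the answer is CRSC.

Without $C^1$, a constraint whose gradient is redundant at every point may still change the constraint set, and some qualifications that are valid for $C^1$ constraints fail (Section VII). So a different argument is needed. Let $r$ be the rank at $\bar u$. A measure estimate shows that dependent constraints, restricted to an $(r+1)$-dimensional plane, miss certain faces of a small box in the space of constraint values. If those faces link the range of the Jacobian, a parity argument forces the constraints to have solutions in the required directions.

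The paper is arranged as follows.

- II. Notation and Terminology.
- III. Constrained Maximization. Reduces the problem to a system of equations.
- IV. Three Criteria. States the Rank, Positive Dependence, and Linking Criteria.
- V. The Criteria Are Sufficient.
- VI. The Rank Criterion Is Minimal.
- VII. Comparison of $C^1$ and Non-$C^1$ Constraints.
- VIII. Appendix. The measure estimate and the parity argument.
- IX. Historical Comments and Comparisons.

## II Notation and Terminology

The maximizer is placed at the origin, and $U$ is an open neighborhood of $0$ in $\mathbb R^n$. Norms are Euclidean. Differentiable means Fréchet differentiable. "Null" and "almost every" (a.e.) refer to Lebesgue measure. If $F$ has components $F^i$ and $S$ is a set of indices, then $F_S=(F^i)_{i\in S}$.

A map $F$ is *pointwise Lipschitz* on an open set if, at every point $u$ of that set,

$$\limsup_{u'\to u}\frac{\|F(u')-F(u)\|}{\|u'-u\|}<\infty. \tag{1}$$

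No uniformity in $u$ is required. Differentiable maps and locally Lipschitz maps both have this property. A pointwise Lipschitz map is continuous, and by Stepanov's theorem it is differentiable almost everywhere [10, 3.1.9].

The *tangent cone* $T(X)$ of a set $X\ni0$ consists of all limits of $u_j/t_j$ with $u_j\in X$ and $t_j\downarrow0$. It is closed.

**Boxes and chains.** For a finite set $J$, a *box* in $\mathbb R^J$ is a product $Q=\prod_{i\in J}[\alpha_i,\beta_i]$ with $\alpha_i<\beta_i$. A *face of codimension $p$* is obtained by fixing $p$ coordinates, each at one of its two endpoints. The set of those $p$ indices is the *support* of the face. When the endpoints are changed, we identify each face with the corresponding face of the new box.

Let $W$ be an $r$-dimensional linear subspace of $\mathbb R^J$. A *chain* $\mathcal B$ is a set of faces of codimension $r$. Its *boundary* $\partial\mathcal B$ is the set of faces of codimension $r+1$ that lie in an odd number of members of $\mathcal B$.

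The box is *transverse* to $W$ if $W$ meets no face of codimension $r+1$. We use three simple facts.

i) Almost every choice of endpoints gives a transverse box. Indeed, when $|S|=r+1$, the projection of $W$ to $\mathbb R^S$ is a proper subspace.

ii) Suppose $Q$ is transverse and $W$ meets a face $G$ of codimension $r$, with support $S$. Then the projection $W\to\mathbb R^S$ is an isomorphism. Otherwise some line in $W$ would meet $G$ and lie in its affine hull, and that line would leave $G$ through a face of codimension $r+1$. So $W\cap G$ is a single point, in the relative interior of $G$.

iii) Consequently, small changes in the endpoints preserve transversality, and preserve the set of faces of codimension $r$ that $W$ meets.

## III Constrained Maximization

### III.A Lagrange Regularity

A *system* is a finite family $F=(F^i)_{i\in I\cup K}$ of real functions on $U$. The disjoint sets $I$ and $K$ index the inequalities and the equalities, and the constraint set is

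$$C=\{u\in U: F^i(u)\ge0\ (i\in I),\quad F^i(u)=0\ (i\in K)\}. \tag{2}$$

Inequalities that hold throughout a neighborhood of $0$ may be deleted and given zero multipliers. So we assume throughout that $F(0)=0$. We also assume throughout that $F$ is differentiable at $0$, and write $a_i$ for the gradient of $F^i$ there.

The system is *Lagrange regular* if, for every $f$ that is differentiable at $0$ and has a local maximum on $C$ at $0$, there are numbers $\lambda_i$ with

$$f'(0)+\sum_{i\in I\cup K}\lambda_i a_i=0,\qquad \lambda_i\ge0\ \ (i\in I). \tag{3}$$

Define the linearized cone

$$L=\{v: a_i\cdot v\ge0\ (i\in I),\quad a_i\cdot v=0\ (i\in K)\}. \tag{4}$$

By Farkas' Lemma, (3) is solvable if and only if $f'(0)\cdot v\le0$ for all $v\in L$.

### III.B The Reduction Lemma

The *implicit equalities* are the constraints with indices in

$$J=\{i\in I\cup K: a_i\cdot v=0\text{ for all }v\in L\}. \tag{5}$$

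They include the explicit equalities, since $K\subseteq J$. We put

$$H=F_J,\quad A=H'(0),\quad r=\operatorname{rank}A,\quad N=\ker A,\quad Z=N^\perp,\quad W=A(\mathbb R^n). \tag{6}$$

Thus $Z$ is the span of the $a_i$ with $i\in J$, and $A$ maps $Z$ isomorphically onto $W$.

**Reduction Lemma.**

a) There is a $v_0\in N$ with $a_i\cdot v_0>0$ for all $i\notin J$.

b) There is a $\lambda^0\in\mathbb R^J$, orthogonal to $W$, with $\lambda^0_i>0$ for all $i\in J\cap I$.

c) If $N\subseteq T(H^{-1}(0))$, then $T(C)=L$ and the system is Lagrange regular.

*Proof.* (a) For each $i\notin J$ choose $v_i\in L$ with $a_i\cdot v_i>0$, and add these vectors.

(b) Let $i\in J\cap I$. By Farkas' Lemma, $a_i+\sum_j\lambda_ja_j=0$ for some $\lambda$ that is nonnegative on $I$. Multiplying by $v_0$ shows that $\lambda_j=0$ for $j\notin J$. Add these relations over $i\in J\cap I$.

(c) Differentiability at $0$ gives $T(C)\subseteq L$. Let $v\in L$ and $\varepsilon>0$. Since $v+\varepsilon v_0\in N$, there are zeros $u_j$ of $H$ and numbers $t_j\downarrow0$ with $u_j/t_j\to v+\varepsilon v_0$. For $i\notin J$,

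$$F^i(u_j)/t_j\to a_i\cdot(v+\varepsilon v_0)>0.$$

So $u_j\in C$ for large $j$, and $v+\varepsilon v_0\in T(C)$. As $T(C)$ is closed, $v\in T(C)$. Finally, at a local maximum $f'(0)\cdot v\le0$ on $T(C)=L$, so (3) is solvable. ∎

## IV Three Criteria

In this section $H$ is pointwise Lipschitz near $0$. A set $S\subseteq J$ is *dependent near $0$* if the gradients of the $H^i$, $i\in S$, are linearly dependent at almost every point of some neighborhood of $0$. Supersets of such a set in $J$ have the same property.

**The Rank Criterion.** For almost every $u$ near $0$,

$$\operatorname{rank}H'(u)\le r. \tag{7}$$

**The Positive Dependence Criterion.** There is a $K_0\subseteq K$ such that $(a_i)_{i\in K_0}$ is a basis for the span of $(a_i)_{i\in K}$, and:

a) for each $e\in K\setminus K_0$, the set $K_0\cup\{e\}$ is dependent near $0$;

b) if $S\subseteq J\cap I$, and some combination of the $a_i$, $i\in S$, with nonnegative coefficients not all zero lies in the span of $(a_i)_{i\in K_0}$, then $K_0\cup S$ is dependent near $0$.

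**The Linking Criterion.** There are a box in $\mathbb R^J$ transverse to $W$, and a chain $\mathcal B$ of its faces, such that:

a) $W$ meets an odd number of members of $\mathcal B$;

b) the support of every face in $\partial\mathcal B$ is dependent near $0$.

Part (a) says that $\partial\mathcal B$ links $W$ modulo 2. For instance, let $W$ be a line through the top and bottom of a three-dimensional box, and let $\mathcal B$ consist of the top face. Its four edges form a loop around $W$.

**Remarks.** i) The constant rank qualification CRCQ [14] requires every subfamily of the gradients to have constant rank near $0$. Its relaxed form RCRCQ [18] requires this of the subfamilies containing $K$. CRSC [5] requires it of $J$ alone. Each implies the Rank Criterion. For $C^1$ constraints the Rank Criterion is exactly CRSC. Without $C^1$, it also allows the rank to drop.

ii) CPLD [19] requires a subfamily of the gradients to remain linearly dependent near $0$ whenever it satisfies at $0$ a nontrivial linear relation with nonnegative coefficients on $I$. Its relaxed form RCPLD [4] requires constant rank of the equalities, and part (b) of the Positive Dependence Criterion for all $S\subseteq I$. Each implies the Positive Dependence Criterion.

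These implications follow directly from the definitions and use no continuity of gradients. The same is true of the next result, which is pure linear algebra.

**Proposition on Linking.** The Rank Criterion and the Positive Dependence Criterion each imply the Linking Criterion.

*Proof.* (Rank.) Take a transverse box $Q$ with $0$ in its interior. A vertex of the $r$-dimensional polytope $W\cap Q$ lies in a face of codimension $r$. Let $\mathcal B$ consist of that face alone. By (7), every $(r+1)$-element subset of $J$ is dependent near $0$.

(Positive Dependence.) Put $I_0=J\cap I$ and

$$Z_0=\{z\in Z:a_i\cdot z=0\ (i\in K)\},\qquad q=\dim Z_0=r-|K_0|.$$

Let $\bar a_i$ be the orthogonal projection of $a_i$ on $Z_0$. If $q\ge1$, choose $\xi\in Z_0$ outside every subspace spanned by fewer than $q$ of the $\bar a_i$. If $q=0$, take $\xi=0$. Call a $q$-element set $B\subseteq I_0$ *good* if

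$$\xi=\sum_{i\in B}c_i\bar a_i\quad\text{with all }c_i\ge0. \tag{8}$$

By the choice of $\xi$, these $\bar a_i$ then form a basis of $Z_0$, and all the $c_i$ are positive.

*The box.* For numbers $\alpha_i$, $i\in K_0\cup I_0$, consider

$$P=\{z\in Z:a_i\cdot z=\alpha_i\ (i\in K_0),\quad a_i\cdot z\ge\alpha_i\ (i\in I_0)\}.$$

If $z\in Z_0$ and $a_i\cdot z\ge0$ on $I_0$, then $Az=0$ by part (b) of the Reduction Lemma, so $z=0$. Hence $P$ stays in a bounded set when the $\alpha_i$ do. It is nonempty when $\alpha_i$ is near $0$ on $K_0$ and near $-1$ on $I_0$.

Take such $\alpha_i$. Take all the remaining endpoints so far out that their bounds hold strictly on $A(P)$. After a small perturbation, the resulting box $Q$ is also transverse. Then $P$ is exactly the set of $z\in Z$ with $Az\in Q$ and $a_i\cdot z=\alpha_i$ on $K_0$.

*The chain.* Let $\mathcal B$ consist of all faces with support $K_0\cup B$, where $B$ is good, the coordinates in $K_0$ are at their lower endpoints, and those in $B$ are at either endpoint.

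We show that $W$ meets exactly one member. Suppose $z\in Z$ and $Az$ lies in a member. Then $z\in P$, so the coordinates in $B$ are at their lower endpoints. For any other $z'\in P$ we have $z'-z\in Z_0$, and (8) gives

$$\xi\cdot(z'-z)=\sum_{i\in B}c_i(a_i\cdot z'-\alpha_i)>0.$$

So $z$ is the unique minimizer of $\xi$ on $P$. By transversality, $Az$ lies in only one face of codimension $r$. Thus at most one member is met.

Conversely, take a vertex of $P$ that minimizes $\xi$. By transversality, exactly $q$ of the inequalities defining $P$ are tight there. By Farkas' Lemma they form a good set. So one member is met.

*The boundary.* Let $G\in\partial\mathcal B$. Its support is $K_0\cup B\cup\{e\}$ for some good $B$. If $e\in K\setminus K_0$, the support is dependent near $0$ by part (a) of the Positive Dependence Criterion.

Otherwise $S=B\cup\{e\}\subseteq I_0$. The members of $\mathcal B$ containing $G$ then correspond one-to-one to the good subsets of $S$, so there is an odd number of these. The solutions $c\in\mathbb R^S$ of $\sum_{i\in S}c_i\bar a_i=\xi$ form a line, and the nonnegative solutions form a nonempty closed interval in it.

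By the choice of $\xi$, a solution has at most one zero coordinate. If $c_i=0$, the other $\bar a_j$ form a basis, so the $i$-th coordinate is not constant on the line. Hence the interval is not a single point, and its endpoints correspond one-to-one to the good subsets of $S$. Having an odd number of endpoints, the interval is a ray.

The direction of the ray is a nonzero vector $d\ge0$ with $\sum d_i\bar a_i=0$. So $\sum d_ia_i$ lies in the span of $(a_i)_{i\in K_0}$. By part (b) of the Positive Dependence Criterion, $K_0\cup S$ is dependent near $0$. ∎

**Jacobian conditions.** To discuss minimality we must say which qualifications are being compared. Fix the gradients $a_i$, and hence $J$ and $A$. A *Jacobian condition* is a closed set $\mathcal K$ of $|J|\times n$ matrices, containing $A$, such that

$$M\in\mathcal K\ \text{ and }\ R\text{ an invertible }n\times n\text{ matrix}\quad\Longrightarrow\quad MR\in\mathcal K. \tag{9}$$

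A system *satisfies* $\mathcal K$ if it has the given gradients at $0$, and $H'(u)\in\mathcal K$ for almost every $u$ near $0$. We call $\mathcal K$ *sufficient* for a class of systems if every system in the class that satisfies it is Lagrange regular.

Property (9) says that the condition does not depend on the coordinates chosen for $u$. Any list of upper bounds on the ranks of subfamilies of $J$ is a Jacobian condition. So is any list of subfamilies required to stay positively dependent, or any list of fixed linear relations among the gradients. Only the rows in $J$ are restricted. When all constraints are equalities, these are all the rows.

## V The Criteria Are Sufficient

**Theorem 1.** Let $F$ be differentiable at $0$, and let the implicit equalities $H=F_J$ be pointwise Lipschitz near $0$. If the Rank Criterion, the Positive Dependence Criterion, or the Linking Criterion holds, then $T(C)=L$ and the system is Lagrange regular.

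We derive this from an implicit function theorem. The notation $A,r,N,Z,W$ of (6), and the Rank and Linking Criteria, make sense for any map $H$, whether or not it comes from a maximization problem. So does the proof that the Rank Criterion implies the Linking Criterion.

**Theorem 2.** Let $H:U\to\mathbb R^J$ be pointwise Lipschitz near $0$ and differentiable at $0$, with $H(0)=0$. Suppose it satisfies the Linking Criterion, as it does when (7) holds. Then there is a function $\phi$, from a neighborhood of $0$ in $N$ into $Z$, such that

$$H(y+\phi(y))=0,\qquad \phi(y)=o(\|y\|). \tag{10}$$

We do not assert that $\phi$ is unique, or that it is continuous away from $0$.

*Proof of Theorem 2.* We may assume $N\ne\{0\}$. Let $Q$ and $\mathcal B$ be as in the Linking Criterion, and choose $c>0$ with $\|Az\|\ge c\|z\|$ on $Z$.

a) Fix $\varepsilon\in(0,1)$. Choose $\rho>0$ so that, on the open ball of radius $\rho$ about $0$, the map $H$ is pointwise Lipschitz, the dependences required by the Criterion hold outside a null set $E$, and

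$$\|H(u)-Au\|\le\tfrac14c\varepsilon\|u\|. \tag{11}$$

Let $y\in N$ with $0<\|y\|<\rho/2$, and put $D=\{z\in Z:\|z\|\le\varepsilon\|y\|\}$. We claim that

$$H(y+z)=0\quad\text{for some }z\in D. \tag{12}$$

Suppose not.

b) For small $p\in\mathbb R^n$, define a continuous map on the cylinder $\Omega=D\times[-1,1]$ by

$$\Phi_p(z,t)=\begin{cases}H(p+z+ty),&0\le t\le1,\\ Az+(1+t)\,[H(p+z)-Az],&-1\le t\le0.\end{cases} \tag{13}$$

On the bottom, $\Phi_p(z,-1)=Az$. By uniform continuity of $H$ on compact sets, $\Phi_p\to\Phi_0$ uniformly as $p\to0$.

From (11),

$$\|\Phi_0(z,t)\|\ge\tfrac12c\|z\|\qquad(t\le0). \tag{14}$$

If $t\ge0$ and $\|z\|=\varepsilon\|y\|$, then $Ay=0$ and (11) give

$$\|\Phi_0(z,t)\|\ge c\varepsilon\|y\|-\tfrac14c\varepsilon\cdot2\|y\|>0.$$

So $\Phi_0$ has no zero on the side $\partial D\times[-1,1]$. (The side is empty if $r=0$.) Since (12) is assumed false, it has no zero on the top $D\times\{1\}$ either.

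c) We show that, for all small $\delta>0$, the box $Q'=\delta Q$ and the map $\Phi=\Phi_0$ have these properties:

1. $Q'$ is transverse, and $W$ meets an odd number of members of $\mathcal B$.
2. Every $z\in Z$ with $Az\in Q'$ is interior to $D$.
3. $\Phi$ maps the side and the top outside $Q'$.
4. $\Phi(D\times[-1,0])$ meets no face of $Q'$ of codimension $r+1$.

The first is unaffected by scaling. The second and third hold because $\delta Q$ shrinks to the origin.

For the fourth, let $t\le0$ and $\Phi_0(z,t)\in\delta Q$. Then $\|z\|=O(\delta)$ by (14). Hence, uniformly over such points,

$$\operatorname{dist}(\Phi_0(z,t),W)\le\|H(z)-Az\|=o(\delta).$$

But the faces of $\delta Q$ of codimension $r+1$ are at distance at least $\delta d$ from $W$, for some fixed $d>0$.

Fix such a $\delta$. By compactness and fact (iii) of Section II, all four properties persist when $\Phi_0$ is replaced by $\Phi_p$ with $p$ small, and the endpoints of $Q'$ are changed slightly.

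d) By Fubini's theorem there are arbitrarily small $p$ for which the $(r+1)$-dimensional plane $p+Z+\mathbb Ry$ meets $E$ in a set of $(r+1)$-dimensional measure zero. Fix such a $p$.

Let $S$ be the support of a face in $\partial\mathcal B$, so $|S|=r+1$. On a neighborhood of $D\times[0,1]$ in $Z\times\mathbb R$, the map

$$(z,t)\mapsto H_S(p+z+ty)$$

is pointwise Lipschitz, and its derivative is singular almost everywhere. Its domain and target both have dimension $r+1$. By the Null Image Lemma of the Appendix, its image is null in $\mathbb R^S$.

So for almost every choice of endpoints, the $r+1$ endpoint values that define the face do not form a point of this image. There are finitely many faces. We can therefore change the endpoints of $Q'$ slightly so that $\Phi_p(D\times[0,1])$ misses every face in $\partial\mathcal B$.

By property 4, all of $\Phi_p(\Omega)$ then misses every face in $\partial\mathcal B$. In view of properties 1–3, this contradicts the Parity Lemma of the Appendix. So (12) holds.

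e) For small $y\in N$, let $\phi(y)$ be an element of least norm in the nonempty compact set

$$\{z\in Z:\|z\|\le\|y\|,\ H(y+z)=0\}.$$

Since $\varepsilon$ was arbitrary, (12) gives $\phi(y)=o(\|y\|)$. ∎

*Proof of Theorem 1.* By the Proposition on Linking, the Linking Criterion holds in all three cases. For $v\in N$ and small $t>0$, Theorem 2 gives zeros $tv+\phi(tv)=tv+o(t)$ of $H$. So $N\subseteq T(H^{-1}(0))$, and part (c) of the Reduction Lemma applies. ∎

The Remarks in Section IV now give:

**Corollary 1.** Let the constraints be differentiable at $0$, and either differentiable or Lipschitz in a neighborhood of $0$. Then each of CRCQ, RCRCQ, CRSC, CPLD, and RCPLD implies Lagrange regularity. This remains true if their requirements on nearby gradients hold only almost everywhere.

Theorem 2 also gives a second order condition without second derivatives.

**Corollary 2.** Suppose that

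$$f(u)=f(0)+f'(0)\cdot u+q_0(u)+o(\|u\|^2),\qquad F^i(u)=a_i\cdot u+q_i(u)+o(\|u\|^2),$$

where $q_0$ and the $q_i$ are quadratic forms. Let $f$ have a local maximum on $C$ at $0$. Let $v\in L$ with $f'(0)\cdot v=0$, and put $S=\{i:a_i\cdot v=0\}$. Suppose that, near $0$, the map $F_S$ is pointwise Lipschitz and $\operatorname{rank}F_S'(u)\le\operatorname{rank}F_S'(0)$ almost everywhere. Then every $\lambda$ satisfying (3) also satisfies

$$q_0(v)+\sum_i\lambda_iq_i(v)\le0.$$

*Proof.* Theorem 2, applied to $F_S$, gives points $u_t=tv+o(t)$ with $F_S(u_t)=0$. They are feasible for small $t>0$, since $a_i\cdot v>0$ for $i\notin S$. Multiplying (3) by $v$ shows that $\lambda_i=0$ for $i\notin S$. Hence

$$0\ge f(u_t)-f(0)=f(u_t)-f(0)+\sum_i\lambda_iF^i(u_t)=t^2\Big[q_0(v)+\sum_i\lambda_iq_i(v)\Big]+o(t^2).\qquad∎$$

## VI The Rank Criterion Is Minimal

We now determine which Jacobian conditions are sufficient for $C^1$ systems.

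**Theorem 3.** Fix the gradients $a_i$, and let $\mathcal K$ be a Jacobian condition. The following are equivalent:

i) $\mathcal K$ is sufficient for systems of polynomials of degree at most two;

ii) $\mathcal K$ is sufficient for $C^1$ systems;

iii) every matrix in $\mathcal K$ close enough to $A$ has rank $r$.

*Proof.* If (iii) holds, then by continuity of $H'$ every $C^1$ system satisfying $\mathcal K$ satisfies (7). So (ii) follows from Theorem 1. Clearly (ii) implies (i).

Suppose (iii) fails. Matrices near $A$ have rank at least $r$, so there are $A_j\in\mathcal K$ with $A_j\to A$ and $\operatorname{rank}A_j>r$. In particular $r<n$.

Since $\dim A_j(Z)\le r$, we can choose unit vectors $w_j=A_jx_j$ orthogonal to $A_j(Z)$. Passing to a subsequence, let $w_j\to w$. Then $w$ is a unit vector orthogonal to $A(Z)=W$.

Because $\mathcal K$ is closed and invertible matrices are dense, (9) holds for every $n\times n$ matrix $R$. So for each $\ell\in\mathbb R^n$,

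$$A_j+w_j\ell^T=A_j(\mathrm{Id}+x_j\ell^T)\in\mathcal K.$$

Taking limits,

$$A+w\ell^T\in\mathcal K\qquad\text{for all }\ell\in\mathbb R^n. \tag{15}$$

Let $\lambda^0$ be as in the Reduction Lemma, and put $\lambda=\lambda^0+\tau w$. For a suitable small $\tau$, this vector is orthogonal to $W$, is positive on $J\cap I$, and has $\lambda\cdot w\ne0$. Keeping $\lambda$ fixed, replace $w$ by $-w$ if necessary, so that $\lambda\cdot w<0$. This does not affect (15).

Define a new system by

$$\hat H(u)=Au+\|u\|^2w,\qquad \hat F^i(u)=a_i\cdot u\quad(i\notin J). \tag{16}$$

It has the given gradients at $0$, and it satisfies $\mathcal K$ by (15). At any feasible point,

$$0\le\lambda\cdot\hat H(u)=\|u\|^2\,\lambda\cdot w.$$

So its constraint set is $\{0\}$.

On the other hand, $N\ne\{0\}$, and $L$ contains a neighborhood of $v_0$ in $N$. Choose a nonzero $v\in L$. The function $f(u)=v\cdot u$ is maximized on the constraint set at $0$, but $f'(0)\cdot v>0$. So (3) has no solution, and (i) fails. ∎

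**Corollary 3.** For a $C^1$ system, the following are equivalent: the Rank Criterion holds; the Linking Criterion holds; the system satisfies some Jacobian condition that is sufficient for $C^1$ systems.

*Proof.* The first statement implies the second by the Proposition on Linking. Given the second, let $\mathcal K$ be the set of matrices whose rows are dependent on the support of each face in $\partial\mathcal B$. This is a Jacobian condition, the system satisfies it, and it is sufficient by Theorem 1. The third statement implies the first by Theorem 3(iii) and continuity of $H'$. ∎

So no sufficient Jacobian condition covers a $C^1$ system that the Rank Criterion leaves out.

**Remark.** If $\mathcal K$ is the set of all matrices, only the gradients at $0$ are specified. Condition (iii) then reads

$$r=\min\{|J|,n\}. \tag{17}$$

By the Reduction Lemma, $r=|J|$ is the Mangasarian–Fromovitz condition, and $r=n$ means $L=\{0\}$. These are the two alternatives in the Jacobian Criterion of Hurwicz and Richter, which is thus a single full rank condition on the implicit equalities.

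Their smoothness hypotheses are also recovered. When $r=|J|$ there are no faces of codimension $r+1$, and the proof of Theorem 2 needs only continuity of $H$ away from $0$. When $r=n$ it needs nothing away from $0$.

## VII Comparison of $C^1$ and Non-$C^1$ Constraints

The following examples show what changes when $C^1$ is dropped. Points of $\mathbb R^2$ are written $(z,t)$.

**Example 1. Redundant gradients do not give removable constraints.** Let $\chi$ be a smooth function on $\mathbb R^2$, supported in the unit disc and equal to $1$ on the disc of radius $1/2$. For $j\ge1$ put $c_j=(4^{-j},2^{-j})$ and $\rho_j=4^{-j}/2$. Consider the equalities

$$F^1(u)=z\Big[1-\sum_j\chi\Big(\frac{u-c_j}{\rho_j}\Big)\Big]=0,\qquad F^2(u)=\sum_j\rho_j\,\chi\Big(\frac{2(u-c_j)}{\rho_j}\Big)=0.$$

These functions are smooth away from $0$, and differ from $z$ and $0$ by $O(\|u\|^2)$. At every point one of the two gradients vanishes, so (7) holds with $r=1$. Yet $F^1(c_j)=0\ne F^2(c_j)$. So $F^2$ is not a function of $F^1$ near $0$, and deleting it changes the constraint set in every neighborhood of $0$.

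For the next three examples put

$$p_\pm(\theta)=\pi\max\{\pm\sin\theta,0\},\qquad \sigma_\pm(z)=\int_0^zp_\pm(1/s)\,ds. \tag{18}$$

Each $p_\pm$ has mean $1$, and integration by parts gives $\sigma_\pm(z)=z+O(z^2)$. So the $\sigma_\pm$ are Lipschitz and everywhere differentiable, with

$$\sigma_\pm'(0)=1,\qquad \sigma_+'(z)\,\sigma_-'(z)=0\quad(z\ne0).$$

**Example 2. CPLD no longer implies the Rank Criterion.** Let $b(z)=z^4p_-(1/z)^2$, with $b(0)=0$. Consider

$$F^1=z\ge0,\qquad F^2=z+t\,b(z)\ge0,\qquad F^3=-\sigma_+(z)\ge0.$$

Here $J=\{1,2,3\}$ and $r=1$. The minimal positively dependent families at $0$ are $\{1,3\}$ and $\{2,3\}$. Both are dependent everywhere, because $b\,\sigma_+'=0$. So CPLD holds and Theorem 1 applies. But the rank is $2$ wherever $b(z)\ne0$. Thus the Linking Criterion is strictly weaker than the Rank Criterion, although the two agree on $C^1$ systems.

**Example 3. The constant positive generator condition needs $C^1$.** This condition (CPG) [5] requires a positively independent family that generates the cone of the gradients at $0$ to go on generating all the gradients nearby. Take two inequalities on $\mathbb R$ with $a_1=1$ and $a_2=0$. Then CPG holds if, near $0$,

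$$(F^2)'(u)=c(u)\,(F^1)'(u)\quad\text{with }0\le c(u)\le1. \tag{19}$$

For $C^1$ constraints, (19) makes $F^2$ nondecreasing near $0$, and the system is Lagrange regular. The pair $(u,u^3)$ satisfies (19) and violates the Rank Criterion, since $J=\{2\}$ and $r=0$. So Corollary 3 would be false if Jacobian conditions were allowed to involve the rows outside $J$.

Now take

$$F^1=2\sigma_+-\sigma_-,\qquad F^2(u)=-\int_0^u|s|\,p_-(1/s)\,ds.$$

These functions are differentiable and locally Lipschitz. They satisfy (19) on $(-1,1)$, with $c(u)$ equal to $|u|$ or $0$. But $F^1(u)<0$ for small $u<0$, and $F^2(u)<0$ for $u>0$. So $0$ is an isolated feasible point, and $f(u)=u$ has no multipliers.

**Example 4. A Jacobian condition can be sufficient for $C^1$ systems and fail for differentiable ones.** Consider the equalities

$$\sigma_+(z)=0,\qquad\sigma_-(z)=0,\qquad z+t^2=0.$$

Let $\mathcal K$ consist of the $3\times2$ matrices that have rank at most one, or whose first or second row vanishes. Condition (iii) of Theorem 3 holds, and $H'(z,t)\in\mathcal K$ whenever $z\ne0$. But the constraint set is $\{0\}$, and $f=t$ has no multipliers. So Theorem 1 is not an instance of a general transfer from $C^1$ to differentiable constraints.

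**Example 5. Hypothesis (1) cannot be reduced to continuity and differentiability almost everywhere.** Let $\kappa$ be the Cantor function, and consider the equality $\kappa(|u|)^2=0$ on $(-1,1)$. Since $\kappa(s)=O(s^{\log2/\log3})$, the constraint has derivative zero at the origin. Its derivative is also zero almost everywhere, so (7) holds. The constraint set is $\{0\}$, and $f(u)=u$ has no multiplier.

Our minimality result concerns $C^1$ systems. We have not determined the minimal condition over all pointwise Lipschitz systems, and we do not claim that the Linking Criterion is minimal there.

## VIII Appendix

Both lemmas are of classical type. We prove them in the forms used above.

**Null Image Lemma.** Let $V\subseteq\mathbb R^d$ be open, and let $\psi:V\to\mathbb R^d$ be pointwise Lipschitz. If $\psi$ has a singular derivative at almost every point, then $\psi(V)$ is null.

*Proof.* Let $V_j$ be the set of $x\in V$ such that $\|\psi(x')-\psi(x)\|\le j\|x'-x\|$ whenever $x'\in V$ and $\|x'-x\|<1/j$. These sets cover $V$, and $\psi$ is Lipschitz on each subset of $V_j$ of diameter less than $1/j$. So $\psi$ maps null sets to null sets.

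It remains to show that $\psi(X)$ is null when $X$ is a bounded set of points at which the derivative exists and is singular. For $x\in X$, the image of the ball $B(x,5s)$ lies within $o(s)$ of a $(d-1)$-dimensional disc of radius $O(s)$. Its outer measure is therefore $o(s^d)$.

Given $\eta>0$, choose $s_x<1$ so that this outer measure is at most $\eta\operatorname{vol}B(x,s_x)$. By the Vitali covering lemma, there is a countable disjoint family of the balls $B(x,s_x)$ whose fivefold enlargements cover $X$. The disjoint balls lie in a fixed bounded set. So the outer measure of $\psi(X)$ is at most a fixed multiple of $\eta$. ∎

**Parity Lemma.** Let $A$ map an $r$-dimensional Euclidean space $Z$ isomorphically onto $W\subseteq\mathbb R^J$. Let $Q$ be a box transverse to $W$, and let $\mathcal B$ be a chain with an odd number of members meeting $W$. Let $D\subseteq Z$ be a closed ball whose interior contains $\{z:Az\in Q\}$, and put $\Omega=D\times[-1,1]$.

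Suppose $\Phi:\Omega\to\mathbb R^J$ is continuous, $\Phi(z,-1)=Az$, and $\Phi$ maps the side and top of $\Omega$ outside $Q$. Then $\Phi(\Omega)$ meets a face in $\partial\mathcal B$.

*Proof.* Suppose not. By compactness, this supposition and all the hypotheses survive small changes of the endpoints, and small uniform changes of $\Phi$ that keep its bottom values.

Approximate $\Phi$ by a polynomial map $\Psi$, and replace it by $\Psi(z,t)-\Psi(z,-1)+Az$. So we may assume that $\Phi$ is polynomial. By Sard's theorem we may also assume that, for every face with support $S$, the endpoint values defining that face form a regular value of $\Phi_S$.

Then $\Phi(\Omega)$ meets no face of codimension $r+2$. Only finitely many points of $\Omega$ are mapped into faces of codimension $r+1$. Call them *junctions*. Each is interior to $\Omega$, and is mapped into exactly one such face.

For $G\in\mathcal B$, the set $\Omega\cap\Phi^{-1}(G)$ is a compact one-dimensional manifold with boundary. Its boundary points are of two kinds:

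- the junctions mapped into $G$, near each of which the $r+1$ relevant components of $\Phi$ are local coordinates;
- one point on the bottom if $W$ meets $G$, where the curve crosses the bottom transversally by fact (ii) of Section II.

A compact one-dimensional manifold has an even number of boundary points. Add these numbers over $G\in\mathcal B$. Each junction is counted an even number of times, because its face is not in $\partial\mathcal B$. So the number of members of $\mathcal B$ that meet $W$ is even, a contradiction. ∎

## IX Historical Comments and Comparisons

**Non-$C^1$ multiplier rules.** Halkin [12] used Brouwer's theorem to obtain a multiplier rule for equality constraints that are continuous near the optimum and differentiable at it. Hurwicz and Richter [13] worked in the same class, and introduced the notion of a minimal Jacobian qualification that Section VI extends. Ye [22] combined differentiable and Lipschitz data, and Blot [8] lightened the assumptions further. To our knowledge, the constant rank conditions have not been treated in this line of work.

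**Constant rank conditions.** CRCQ is due to Janin [14], and RCRCQ to Minchenko and Stakhovski [18]. CPLD was introduced by Qi and Wei [19], and was shown to be a constraint qualification by Andreani, Martínez, and Schuverdt [7]. RCPLD, CRSC, and CPG are due to Andreani, Haeser, Schuverdt, and Silva [4], [5]. CRSC is also known as the relaxed Mangasarian–Fromovitz condition; see Kruger, Minchenko, and Outrata [16].

The set $J$ and its role in the Reduction Lemma come from [5] and [16]. For $C^1$ constraints, the sufficiency of our first two criteria is essentially contained in those papers and [4]. Corollary 2 is a non-$C^2$ form of the second order condition of Andreani, Echagüe, and Schuverdt [3]. What is new in Section V is the Linking Criterion and the removal of continuous differentiability.

**Generalized derivatives.** Butler, Timourian, and Viger [9] proved a rank theorem for Lipschitz maps, and Xu and Ye [21] extended RCPLD to systems with Lipschitz inequalities. Their hypotheses involve generalized derivatives, as do the resulting multiplier rules. The generalized gradient of $\sigma_+$ at $0$ is the whole interval $[0,\pi]$, whereas its derivative is $1$. Theorem 1 assumes differentiability at the maximizer, which those papers do not. In return, its hypotheses and conclusion involve only ordinary gradients, and it covers differentiable constraints that are not Lipschitz.

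**Minimality.** The counterexample (16) follows the pattern of those in [13], where a quadratic term shrinks the constraint set to a point. The added step is (15), which keeps all nearby Jacobians within the prescribed set.

Other notions of a weakest qualification answer different questions. Gould and Tolle [11] characterize Lagrange regularity through the tangent cone. Andreani, Martínez, Ramos, and Silva [6] characterize when approximate multipliers yield exact ones. Andreani, da Rosa, and Secchin [2] give a recent relaxation of CRSC. By Corollary 3, any qualification strictly weaker than CRSC on $C^1$ systems must lie outside the class of Jacobian conditions defined here. We know of no earlier statement of this minimality property.

**The tools.** Sard-type estimates in equal dimensions without $C^1$ are classical; see Varberg [20]. We apply the estimate on $(r+1)$-dimensional planes because it fails for larger domains: Kaufman [15] constructed a $C^1$ map of a cube onto a square with rank at most one everywhere. Counting the ends of curves is the standard method of intersection theory modulo 2, as in Milnor [17].
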